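# Diversity and degrees of freedom without eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract**

Negative Correlation Learning (NCL) trains a regression ensemble with a loss that rewards disagreement between its members. For fixed basis functions, Reeve and Brown found the degrees of freedom of the ensemble and showed that it is a continuous, increasing and convex function of the diversity parameter, whilst the training error is continuous and decreasing. Their proof is a spectral analysis of the smoothing matrix. We give a short proof with no eigenvalues, no matrix factorisations and no derivatives in the diversity parameter. The loss of a fixed ensemble is a straight line in that parameter, so the optimal loss is a lower envelope of lines. The degrees of freedom is a constant minus a sum of such envelopes, and the training error is the height at which the optimal line ends. We also determine exactly when the training error is strictly decreasing, which repairs a degenerate case of the original statement.

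*Keywords:* Ensembles, Negative Correlation Learning, degrees of freedom, value function, convexity.

## 1. Introduction

The members of an ensemble can be trained separately, or together as one large model. Negative Correlation Learning (NCL) [2] joins these two procedures by a *diversity parameter* $\lambda\in[0,1]$. Reeve and Brown [1] showed that raising $\lambda$ acts like removing regularisation. Their main theorem [1, Theorem 5] gives a formula for the degrees of freedom of an ensemble with fixed basis functions, and states that this quantity rises convexly with $\lambda$ whilst the training error falls. These conclusions emerge from a calculation of the entire spectrum of the smoothing matrix. This prompts two questions:

- Can the shape of both curves be seen directly from the loss?
- For which data are the conclusions strict?

We answer both by studying the optimal value of the loss. In particular:

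- We express the degrees of freedom in terms of optimal losses (Section 3).
- We deduce the theorem of Reeve and Brown by comparing straight lines (Section 3).
- We identify the targets for which the training error is constant. The original claim of strict decrease overlooks them, and it holds for all other targets (Section 3).
- We recover, again without eigenvalues, their result that $\lambda=1$ is suboptimal under noise (Section 4).

No result of [1] is assumed. The whole proof of the main theorem occupies Appendices A and B. Section 2 fixes the terminology and describes the earlier work on which we draw.

## 2. Background

This section recalls the NCL loss and the degrees of freedom, and then reviews the existing proof. The data are $\mathcal D=\{(x_n,y_n)\}_{n=1}^N\subset\mathcal X\times\mathbb R$. The inputs are fixed, and the targets form a column vector $y\in\mathbb R^N$. The words *increasing* and *decreasing* are meant weakly unless we say *strictly*.

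### 2.1. Diversity and the Negative Correlation Learning loss

An ensemble $\mathcal F=\{f_m\}_{m=1}^M$ predicts with its mean $F=\frac1M\sum_m f_m$. Expanding squares around $F(x_n)$ gives the ambiguity decomposition of Krogh and Vedelsby [3],

$$\frac1M\sum_m(f_m(x_n)-y_n)^2=(F(x_n)-y_n)^2+\frac1M\sum_m(f_m(x_n)-F(x_n))^2 .$$

The last term is called the diversity. The method of Liu and Yao [2], as formulated in [4, 1], subtracts $\lambda$ times the diversity from the left-hand side. The resulting loss can be written in two ways:

$$L_\lambda(\mathcal F,x_n,y_n)=\overbrace{(F(x_n)-y_n)^2}^{\text{ensemble error}}+(1-\lambda)\,\overbrace{\frac1M\sum_m(f_m(x_n)-F(x_n))^2}^{\text{diversity}}, \tag{1}$$

$$L_\lambda(\mathcal F,x_n,y_n)=\frac{1-\lambda}M\sum_m(f_m(x_n)-y_n)^2+\lambda\,(F(x_n)-y_n)^2. \tag{2}$$

### 2.2. Training error and degrees of freedom

The training error of an estimator $\hat\mu$ is $R_{\rm emp}(\hat\mu,\mathcal D)=\frac1N\sum_n(\hat\mu(x_n)-y_n)^2$. Its complexity is measured by the quantity that appears in Stein's risk estimate [5].

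**Definition 1** (Degrees of freedom). *We write $\mathrm{df}(\hat\mu,\mathcal D)=\sum_{n=1}^N\partial\hat\mu(x_n)/\partial y_n$.*

If the fitted values are $Sy$ for a matrix $S$ that does not depend on $y$, then $\mathrm{df}=\operatorname{trace}S$.

### 2.3. The spectral proof

The proof in [1] first whitens the Gram matrix of the features by a block diagonal inverse square root. It bounds the spectrum of the result, using a singular value decomposition for each member and a block eigenvector estimate [1, Lemma 13], and computes its trace and rank [1, Lemma 14]. A further singular value decomposition gives the spectrum of the smoothing matrix [1, Proposition 15]. The degrees of freedom is then differentiated twice, and the training error is expanded in the eigenbasis and differentiated once. Our proof needs none of these steps.

Later studies carry the interpolation between separate and joint training to other losses and to deep networks [6, 7, 8]. We know of no later proof of the theorem. One could start from the equivalence with Tikhonov regularisation [1, Theorem 7] and quote the usual formulas for ridge regression. However, those formulas rest on the same diagonalisation, and since the equivalence rescales the fit by $\lambda$, the spectral bound is still needed.

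### 2.4. Optimal values of penalised problems

Our tools are classical. The optimal value of a penalised problem is monotone and concave in the weight of the penalty; see Ito and Takeuchi [9, Lemma 1]. Comparing the minimisers for two weights is the standard first lemma on penalty methods [10]. The expression of $b^TK^+b$ through a quadratic minimum is textbook convex analysis [11]. In ordinary least squares it is also familiar that one minus the $n$th leverage is the residual sum of squares from fitting the $n$th coordinate vector.

Our contribution is to combine these ideas so that a single function accounts for the whole NCL theorem, including strictness and the endpoint $\lambda=1$. We take only three elementary facts for granted:

- A non-negative quadratic polynomial attains its minimum, and does so exactly where its gradient vanishes.
- If $K\beta=b$ is solvable, then $K^+b$ is a solution, where $K^+$ is the Moore–Penrose pseudo-inverse.
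- Least squares fitted values are the orthogonal projection of $y$ onto the span of the features.

## 3. A variational investigation of the degrees of freedom

In this section we state the results, in the setting of [1]. Member $m$ is a linear function of a basis function $\phi_m:\mathcal X\to\mathbb R^H$, which is chosen without reference to $y$. Let $\Phi_m=[\phi_m(x_1),\dots,\phi_m(x_N)]\in\mathbb R^{H\times N}$. As in [1], we assume throughout that each $\Phi_m$ has rank $H$. Stack the $\Phi_m$ to form $\Phi\in\mathbb R^{MH\times N}$, and put

$$G=\tfrac1N\Phi\Phi^T,\qquad G^{\rm diag}=\tfrac1N\operatorname{diag}(\Phi_1\Phi_1^T,\dots,\Phi_M\Phi_M^T),\qquad K_\lambda=M(1-\lambda)\,G^{\rm diag}+\lambda G .$$

The first two matrices are written $\langle\boldsymbol\phi,\boldsymbol\phi\rangle_{\mathcal D}$ and $\langle\boldsymbol\phi,\boldsymbol\phi\rangle^{\rm diag}_{\mathcal D}$ in [1]. We allow $G$ to be singular.

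For $\lambda\in[0,1]$ define the *optimal loss*

$$v_y(\lambda)=\min_{\mathcal F}\ \frac1N\sum_{n=1}^N L_\lambda(\mathcal F,x_n,y_n),$$

and let $F_\lambda$ be the mean of a minimising ensemble. Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$.

**Theorem 2.** *For every $\lambda\in[0,1]$, the fitted values of $F_\lambda$ are $S_\lambda y$, where $S_\lambda=\frac1N\Phi^TK_\lambda^+\Phi$. Moreover,*

$$\mathrm{df}(F_\lambda,\mathcal D)=N-N\sum_{n=1}^N v_{e_n}(\lambda). \tag{3}$$

The formula for $S_\lambda$ is due to Reeve and Brown. Identity (3) takes the place of their spectral analysis. By (1), the loss of any fixed ensemble is a decreasing affine function of $\lambda$. A minimum of such functions is decreasing and concave, so (3) shows at once that the degrees of freedom is increasing and convex.

Strictness depends on whether the members disagree when they are trained separately. Let $\Pi_m$ be the orthogonal projection of $\mathbb R^N$ onto the row space of $\Phi_m$, so that $\Pi_my$ is the least squares fit of member $m$ alone.

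**Definition 3** (Unanimous targets). *A vector $y\in\mathbb R^N$ is unanimous if $\Pi_1y=\dots=\Pi_My$.*

We can now state the main theorem, which is [1, Theorem 5] with its final clause corrected.

**Theorem 4.** *For every $\lambda\in[0,1]$,*

$$\mathrm{df}(F_\lambda,\mathcal D)=\operatorname{trace}\Big(G\,\big(M(1-\lambda)\,G^{\rm diag}+\lambda G\big)^+\Big).$$

*As functions of $\lambda\in[0,1]$:*

- *$\mathrm{df}(F_\lambda,\mathcal D)$ is continuous, increasing and convex;*
- *$R_{\rm emp}(F_\lambda,\mathcal D)$ is continuous. It is constant if $y$ is unanimous, and strictly decreasing otherwise.*

*If in addition $H<\operatorname{rank}G$, then:*

- *$\mathrm{df}(F_\lambda,\mathcal D)$ is strictly increasing and strictly convex;*
- *the unanimous vectors form a proper subspace of $\mathbb R^N$, so $R_{\rm emp}(F_\lambda,\mathcal D)$ is strictly decreasing for almost every $y$.*

In [1] the training error is said to decrease strictly whenever $H<\operatorname{rank}G$, with no condition on $y$, although the proof there establishes only weak decrease. The unconditional claim fails for $y=0$, and it can also fail for non-zero targets. Take $N=3$ and $M=H=2$, with row spaces $\operatorname{span}(e_1,e_2)$ and $\operatorname{span}(e_1,e_3)$. Then $\operatorname{rank}G=3$, but both members fit $y=e_1$ exactly, so the training error is zero for all $\lambda$.

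Theorem 4 gives strict decrease in every case in which it is true. All the other assertions of [1, Theorem 5] are retained under their original hypotheses.

## 4. Is joint training ever optimal?

Reeve and Brown reuse their eigenvalue formulas to prove an analogue [1, Theorem 6] of the theorem of Hoerl and Kennard on ridge regression [12]. In this section we note that this application can also dispense with them.

Suppose that $y_n=\mu(x_n)+\epsilon_n$, where the $\epsilon_n$ are independent with mean zero and variance $\sigma^2$. Write $R_{\rm true}(F_\lambda)=\frac1N\sum_n(F_\lambda(x_n)-\mu(x_n))^2$.

**Theorem 5.** *Assume $H<\operatorname{rank}G$. Then $\lambda=1$ minimises $\mathbb E[R_{\rm true}(F_\lambda)]$ over $[0,1]$ precisely when $\sigma=0$.*

The proof is in Appendix C. The rank condition is not stated in [1, Theorem 6], but it is needed. If $\operatorname{rank}G=H$, then all the $\Pi_m$ coincide and the fitted values do not depend on $\lambda$.

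## 5. Discussion

We have derived the behaviour of both the degrees of freedom and the training error from the optimal loss. The shape of the two curves comes from two features of NCL: the loss is affine in the diversity parameter, and diversity is non-negative.

The comparison of lines in Appendix B, read with weak inequalities, shows that the training error decreases for any model classes in which global minimisers exist. This agrees with the experiments on deep networks in [1, Section 8]. Identity (3) does rely on fixed basis functions, and we make no claim about the degrees of freedom of deep ensembles.

## Appendix A. Proof of Theorem 2

Parameterise an ensemble by $\beta\in\mathbb R^{MH}$, with blocks $\beta^{(m)}\in\mathbb R^H$ and $f_m=M\langle\beta^{(m)},\phi_m\rangle$. The fitted values of $F$ are then $\Phi^T\beta$. Let $\ell(\beta,\lambda)$, $R(\beta)$ and $\Delta(\beta)\ge0$ be the loss, the ensemble error and the diversity, each averaged over the data. With $b=\frac1N\Phi y$, equations (1) and (2) become

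$$\ell(\beta,\lambda)\;=\;R(\beta)+(1-\lambda)\Delta(\beta)\;=\;\beta^TK_\lambda\beta-2b^T\beta+\tfrac1N\|y\|^2. \tag{A.1}$$

In particular, $\Delta(\beta)=\beta^T(K_0-K_1)\beta$.

*Proof of Theorem 2.* The loss is a non-negative quadratic polynomial in $\beta$. Hence it has a minimiser, and

$$\beta\text{ is optimal at }\lambda\iff K_\lambda\beta=b. \tag{A.2}$$

One solution is $\beta_\lambda:=K_\lambda^+b$. For $\lambda<1$ it is the only one, since $K_\lambda$ is positive definite. For $\lambda=1$ the problem is ordinary least squares, so all solutions have the same fitted values. In both cases the fitted values are $\Phi^T\beta_\lambda=S_\lambda y$.

Substituting $K_\lambda\beta_\lambda=b$ into (A.1) gives

$$N v_y(\lambda)=\|y\|^2-Nb^T\beta_\lambda=\|y\|^2-y^TS_\lambda y .$$

Summing over $y=e_1,\dots,e_N$ gives $N\sum_nv_{e_n}(\lambda)=N-\operatorname{trace}S_\lambda$, which is (3). $\square$

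## Appendix B. Proof of Theorem 4

One lemma controls both curves.

**Lemma 6.** *The functions $v_y(\lambda)$ and $R(\beta_\lambda)$ are continuous on $[0,1]$. If $y$ is unanimous, both are constant. Otherwise both are strictly decreasing, and $v_y$ is strictly concave.*

*Proof.* On $[0,1)$ the vector $\beta_\lambda=K_\lambda^{-1}b$ is continuous, and hence so are both functions. Continuity at $1$ follows from

$$v_y(1)=R(\beta_1)\le R(\beta_\lambda)\le v_y(\lambda)\le\ell(\beta_1,\lambda)=v_y(1)+(1-\lambda)\Delta(\beta_1).$$

At $\lambda=0$ the loss (2) separates, and member $m$ has fitted values $\Pi_my$. So $y$ is unanimous exactly when $\Delta(\beta_0)=0$.

Suppose that $y$ is unanimous. Then $\beta_0$ minimises $\Delta$, so $(K_0-K_1)\beta_0=0$. Hence $K_\lambda\beta_0=b$ for all $\lambda$. Thus $\beta_0$ is always optimal, and both functions equal $R(\beta_0)$.

Suppose that $y$ is not unanimous. Then no $\beta$ is optimal at two different parameters. Otherwise, by (A.2), the affine map $t\mapsto K_t\beta-b$ would vanish twice and hence identically, giving $\beta=\beta_0$ and $\Delta(\beta_0)=\beta^T(K_0-K_1)\beta=0$. Therefore the line $t\mapsto\ell(\beta_\lambda,t)$ meets $v_y$ at $t=\lambda$ and lies strictly above it elsewhere:

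$$v_y(t)<\ell(\beta_\lambda,t)=v_y(\lambda)-(t-\lambda)\Delta(\beta_\lambda)\qquad(t\in[0,1],\ t\ne\lambda). \tag{B.1}$$

Taking $t>\lambda$ shows that $v_y$ is strictly decreasing. Averaging (B.1) over two points on either side of $\lambda$, with weighted mean $\lambda$, shows that $v_y$ is strictly concave.

Finally, let $\lambda<\kappa\le1$. By (B.1), the affine function $t\mapsto\ell(\beta_\lambda,t)-\ell(\beta_\kappa,t)$ is negative at $\lambda$ and positive at $\kappa$. It is therefore positive at $1$, where it equals $R(\beta_\lambda)-R(\beta_\kappa)$. $\square$

*Proof of Theorem 4.* By Theorem 2 and cyclicity of the trace, $\mathrm{df}(F_\lambda,\mathcal D)=\operatorname{trace}S_\lambda=\operatorname{trace}(GK_\lambda^+)$. Since $R_{\rm emp}(F_\lambda,\mathcal D)=R(\beta_\lambda)$, Lemma 6 gives the behaviour of the training error. By (3) and Lemma 6, the degrees of freedom is continuous, increasing and convex, and strictly so if some $e_n$ is not unanimous.

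The unanimous vectors form a subspace. If it contains every $e_n$, then $\Pi_1=\dots=\Pi_M$. The $\Phi_m$ then share one row space, and $\operatorname{rank}G=\operatorname{rank}\Phi=H$. So when $H<\operatorname{rank}G$, some $e_n$ is not unanimous, which gives the last two assertions. $\square$

## Appendix C. Proof of Theorem 5

*Proof.* Let $r(\lambda)=R(\beta_\lambda)$ and $d(\lambda)=\Delta(\beta_\lambda)$, both computed for the noiseless targets $(\mu(x_n))_{n=1}^N$. Since the fit is linear in the targets,

$$\mathbb E[R_{\rm true}(F_\lambda)]=r(\lambda)+\frac{\sigma^2}N\operatorname{trace}(S_\lambda^TS_\lambda).$$

If $\sigma=0$, this is minimised at $\lambda=1$ by Lemma 6. Now let $\sigma>0$.

We first bound the bias. For $\lambda<\kappa\le1$, the optimality of $\beta_\kappa$ and of $\beta_\lambda$ gives

$$(1-\kappa)\big(d(\kappa)-d(\lambda)\big)\le r(\lambda)-r(\kappa)\le(1-\lambda)\big(d(\kappa)-d(\lambda)\big).$$

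Comparing the outer terms shows that $d$ is increasing on $[0,1]$, so it has a finite left limit $d_*$ at $1$. Letting $\kappa\uparrow1$ and using the continuity of $r$, we obtain $r(\lambda)-r(1)\le(1-\lambda)(d_*-d(\lambda))$.

We next bound the variance. For arbitrary targets $y$, we have $\beta_\lambda^T(K_\lambda-G)\beta_\lambda=(1-\lambda)\Delta(\beta_\lambda)\ge0$. Hence

$$\|S_\lambda y\|^2=N\beta_\lambda^TG\beta_\lambda\le N\beta_\lambda^TK_\lambda\beta_\lambda=y^TS_\lambda y,$$

with equality at $\lambda=1$. Summing over $y=e_1,\dots,e_N$ and using the convexity in Theorem 4,

$$\operatorname{trace}(S_\lambda^TS_\lambda)-\operatorname{trace}(S_1^TS_1)\le\mathrm{df}(F_\lambda,\mathcal D)-\mathrm{df}(F_1,\mathcal D)\le-c\,(1-\lambda),$$

where $c=\mathrm{df}(F_1,\mathcal D)-\mathrm{df}(F_0,\mathcal D)>0$. Altogether,

$$\mathbb E[R_{\rm true}(F_\lambda)]-\mathbb E[R_{\rm true}(F_1)]\le(1-\lambda)\Big(d_*-d(\lambda)-\frac{c\,\sigma^2}N\Big),$$

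which is negative for all $\lambda<1$ sufficiently close to $1$. $\square$
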